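# Necessary and sufficient H∞ design conditions for interconnected singular Takagi-Sugeno descriptors with moving kernels and arbitrarily fast memberships

Claude

*Autonomous unpublished manuscript*

# Synthèse H∞ exacte pour des descripteurs T-S singuliers interconnectés, à noyaux mobiles et à appartenances arbitrairement rapides

**Abstract:**

We study interconnected singular Takagi-Sugeno descriptors whose membership functions are free signals that may vary arbitrarily fast. The network is assumed to be of index one, with no input in its algebraic equations. We further assume that its states satisfy no fixed linear relation, that its algebraic coupling is strongly connected, and that the kernel of each derivative matrix moves enough (two rules per subsystem can suffice).

For this class, causal controllers can guarantee an H∞ level uniformly in the membership rates if and only if a parameter-dependent LMI in one constant matrix is feasible. Non-quadratic Lyapunov functions and nonlinear or dynamic controllers therefore bring no improvement. An explicit law using only neighbouring states is optimal, and the design of decentralized scheduled linear laws is convex without any loss. The LMI forces the algebraic coupling to be reciprocal. Otherwise no rate-independent level exists, however weak the coupling. Without the three further assumptions, the optimal level is still characterized by a convex storage function.

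**Keywords:** Takagi-Sugeno, Singular descriptors, Interconnections, LMI, Decentralized control, Holonomy.

**Résumé :**

On considère un réseau de descripteurs T-S singuliers d'indice un, sans entrée dans les équations algébriques ni relation linéaire fixe entre les états. Le couplage algébrique est fortement connexe et les noyaux sont suffisamment mobiles. Les appartenances étant des signaux libres, un niveau H∞ peut être garanti uniformément en leur vitesse si et seulement si une LMI paramétrée, portant sur une seule matrice constante, admet une solution.

## 1 Introduction

Takagi-Sugeno (T-S) models [1] and their descriptor form [2] reduce nonlinear control problems to Linear Matrix Inequalities (LMI). Fuzzy Lyapunov functions and non-PDC laws [3][4] make these conditions less conservative, but in continuous time they require bounds on the derivatives of the membership functions. Jabri, Guelton, Manamanni and Abdelkrim [5] brought these tools to the decentralized H∞ control of interconnected descriptors. They point out that such bounds are hard to obtain, and remove them by returning to a common matrix. This raises the question of what can be achieved without rate bounds, and of how much an LMI then gives away.

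For nonsingular models, it gives away a great deal. Stability under arbitrary variations does not imply quadratic stability [6], nonlinear robust laws can outperform linear ones [7], and decentralized stabilization with bounded gains is NP-hard [8].

For singular models, an exact LMI theory exists in the time-invariant case [9]. Sufficient T-S conditions are known for a common derivative matrix [10] and for rule-dependent ones [11]. The model of [5] allows singular rule-dependent matrices, but its descriptor redundancy produces a diagonal block $-EX_4-(EX_4)^T$, which can be negative definite only if $E$ is invertible. Frozen spectra do not decide the stability of time-varying descriptors [12]. The closest converse result is that of Trenn and Wirth [13] for switched descriptors, where products of consistency projectors must be bounded. To our knowledge, no exact synthesis condition is known when the kernel of $E$ moves with the memberships.

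In this paper we show that this case is rigid. Under hypotheses (H1)–(H4) below, one LMI is necessary and sufficient among all causal controllers (Theorem 1). Decentralized scheduled linear design becomes exactly convex (Corollary 1), and nonreciprocal networks admit no rate-independent performance (Corollary 2). Under the index-one hypothesis alone, a non-quadratic characterization remains (Corollary 3).

The mechanism is that a fast loop of the memberships displaces the state by an amount independent of its speed. Such geometric phases are classical [14][15]. We show that in a network they are either unbounded or generate all rotations of the state. The proof borrows the available storage of Willems [16] and the curvature argument of Ambrose and Singer [17]. Its second step is modelled on the Cartan–Norden theorem for affine hypersurfaces [18]. All the arguments needed are given in full. After stating the problem, we prove the design conditions and solve an example in closed form.

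## 2 Statement of the decentralized control problem

Consider $n$ descriptors given, for $i=1,\dots,n$, by

$$E_i(\mu_i)\dot x_i=\sum_{\alpha=1}^nA_{i\alpha}(\mu_i)x_\alpha+B_i(\mu_i)u_i+D_i(\mu_i)w_i,\qquad 0=\sum_{\alpha=1}^nC_{i\alpha}(\mu_i)x_\alpha .\tag{1}$$

Here $x_i\in\mathbb R^{n_i}$ is the state, $u_i$ the control and $w_i$ a disturbance. There are $r_i\ge1$ differential equations and $m_i\ge1$ algebraic equations, with $r_i+m_i=n_i$. This is the model of [5], with the algebraic rows written separately and free of inputs, and with an external disturbance added.

The vector $\mu_i$ of membership values ranges over a convex polytope $\mathcal P_i$. This is a simplex if both sides of (1) share their rules, and a product of two simplices if their rules are independent. In a T-S model the matrices are affine in $\mu_i$. We only need them to be real analytic near $\mathcal P_i$ in its affine hull.

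Let $\mu\in\mathcal P=\prod_i\mathcal P_i$, let $E,A,B,C,D$ be the matrices of the whole network, and put $r=\sum r_i$, $m=\sum m_i$. The hypotheses are as follows.

**(H1)** The matrix $\begin{bmatrix}E\\C\end{bmatrix}$ is invertible on $\mathcal P$. That is, every frozen network is regular and impulse-free.

Let $N_i(\mu_i)$ be an analytic matrix whose columns form a basis of $\ker E_i(\mu_i)$.

**(H2)** The subspaces $\ker C(\mu)$, $\mu\in\mathcal P$, span the state space.

**(H3)** The graph with an arc $\alpha\to i$ whenever $C_{i\alpha}\not\equiv0$ is strongly connected.

**(H4)** One of the following holds.

- (a) $n\ge2$, every $m_i$ equals 1, and for each $i$ the lines $\ker E_i(\mu_i)$ span $\mathbb R^{n_i}$.
- (b) For each $i$, $r_i\ge2$, and at some point of $\mathcal P_i$ the map $a\mapsto(\partial_aE_i)N_i$ is onto $\mathbb R^{r_i\times m_i}$. Here $\partial_a$ is the derivative in the direction $a$.

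Case (a) can hold with two rules, for instance with $E_i=[I\ \,0]+z_i[0\ \,I]$. Case (b) allows any number of algebraic equations, for instance with $E_i=[I\ \,Z_i]$ and $Z_i$ an interval matrix.

In both cases the kernels of $E_i$ span $\mathbb R^{n_i}$ and have zero intersection. In case (b), the first claim follows from $E_i\partial_aN_i=-(\partial_aE_i)N_i$. For the second, a common kernel vector $N_i\zeta$ satisfies $(\partial_aE_i)N_i\zeta=0$ for all $a$, so $\zeta=0$.

As in any condition involving only rules and rate bounds, the memberships are treated as free Lipschitz signals. Necessity is meant in this sense. A *causal controller* is any map $(x(0),\mu(\cdot),w(\cdot))\mapsto u\in L^2_{\rm loc}$ such that $u|_{[0,t]}$ depends only on $x(0)$, $\mu|_{[0,t]}$ and $w|_{[0,t]}$. This includes every well-posed centralized, nonlinear or dynamic feedback.

A level $\gamma>0$ is called **attainable** if there is a constant $c$ such that, for every $\nu<\infty$, some causal controller ensures

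$$\int_0^t\big(|x|^2+|u|^2\big)\le\gamma^2\int_0^t|w|^2+c\,|x(0)|^2\tag{2}$$

for all $t$, all $w\in L^2_{\rm loc}$, all consistent initial states and all memberships with $|\dot\mu|\le\nu$. The controller may be redesigned for each $\nu$, but $\gamma$ and $c$ are fixed.

**Notations:**

Put $N=\operatorname{diag}(N_i)$ and $W=CN$, and define $T$, $G_a$ and $\Gamma_a$ by

$$\begin{bmatrix}E\\C\end{bmatrix}^{-1}=[\,T\ \ NW^{-1}],\qquad G_a=(\partial_aE)N=-E\,\partial_aN,\qquad \Gamma_a=(\partial_aE)T .$$

With $y=Ex\in\mathbb R^r$, system (1) is equivalent to

$$x=Ty,\qquad \dot y=\Gamma_{\dot\mu}\,y+ATy+Bu+Dw.\tag{3}$$

For a Lipschitz path $\sigma:[0,1]\to\mathcal P$, the *transport* $\Phi_\sigma$ is the transition matrix of $y'=\Gamma_{\sigma'}y$. A function $V(y,\mu)$ is *parallel* if $V(\Phi_\sigma y,\sigma(1))=V(y,\sigma(0))$ for every path. A symmetric matrix $X(\mu)$ is *parallel* if $X(\sigma(1))=\Phi_\sigma X(\sigma(0))\Phi_\sigma^T$ for every path, or equivalently if

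$$\partial_aX=\Gamma_aX+X\Gamma_a^T.\tag{4}$$

Transport along segments shows that such an $X$ is analytic. If moreover $X>0$, then $y^TX^{-1}y$ is a parallel function.

We write $\mathcal Y_i$ for the $i$-th block of $\mathbb R^r$, and $(*)$ for a transposed term. We often use that a nonzero analytic function is nonzero on a dense open set.

## 3 H∞ design of the control laws

The following theorem is our main result.

**Theorem 1:** Assume (H1)–(H4). A level $\gamma$ is attainable if and only if there is a constant symmetric matrix $Q$ such that, for all $\mu\in\mathcal P$,

$$CQE^T=0,\qquad EQE^T>0,\tag{5}$$

$$\begin{bmatrix}AQE^T+EQA^T-BB^T+\gamma^{-2}DD^T&(*)\\ QE^T&-I\end{bmatrix}\le0.\tag{6}$$

A solution of (5) is invertible and unique up to a positive factor. Its inverse $M$ satisfies the *reciprocity relation*

$$C_{i\alpha}=\Delta_iN_i^TM_{i\alpha}\tag{7}$$

for some invertible matrices $\Delta_i$. In particular, $M_{i\alpha}=0$ exactly when $C_{i\alpha}\equiv0$.

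If (5) and (6) hold, the laws

$$u_i=-B_i^T(E_iE_i^T)^{-1}E_i\sum_\alpha M_{i\alpha}x_\alpha\tag{8}$$

ensure (2) and exponential stability, uniformly over all Lipschitz memberships, with storage function $x^TMx$. The $i$-th law uses only $\mu_i$, $x_i$ and the states that occur in the algebraic equations of subsystem $i$.

***Proof:***

**Step 1: a storage function.** This step uses only (H1). Let $\gamma$ be attainable. We construct a parallel function $V(y,\mu)$, convex, positive definite and homogeneous of degree two in $y$, such that

$$2p^TATy+|Ty|^2-|B^Tp|^2+\gamma^{-2}|D^Tp|^2\le0\quad\text{whenever }2p\in\partial_yV(y,\mu).\tag{9}$$

Put $\ell=|x|^2+|u|^2-\gamma^2|w|^2$. For the initial condition $(y,\mu)$, define

$$V_\nu(y,\mu)=\inf_{\text{causal controllers}}\ \ \sup_{t\ge0,\ w,\ |\dot\mu|\le\nu}\ \int_0^t\ell .$$

For given $\mu(\cdot)$ and $w$, the integral is convex in $(y,u)$. Convex combinations of causal controllers are causal, so $V_\nu$ is convex in $y$. Scaling $(y,u,w)$ shows that it is homogeneous of degree two. Taking $\mu$ constant, $w=0$ and $t=1$ shows that it is positive definite. It is nondecreasing in $\nu$ and at most $c|Ty|^2$.

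Hence $V=\lim_{\nu\to\infty}V_\nu$ has the same properties. By Dini's theorem, the convergence is locally uniform in $y$.

Fix $y(0)$, a Lipschitz $\mu(\cdot)$, a disturbance $w$ on $[0,\tau]$, and $\epsilon>0$. We claim that some control satisfies

$$\int_0^\tau\ell+V(y(\tau),\mu(\tau))\le V(y(0),\mu(0))+\epsilon.\tag{10}$$

Take an $\epsilon/2$-optimal controller for $V_\nu$, with $\nu$ large. Its continuation after $\tau$ is a causal controller from $(y(\tau),\mu(\tau))$. So (10) holds with $V_\nu$ on the left and $\epsilon/2$ on the right. Since $V_\nu\ge0$, this also gives

$$\|u\|_{L^2}^2\le V(y(0),\mu(0))+\epsilon+\gamma^2\|w\|_{L^2}^2.\tag{11}$$

Thus $y(\tau)$ lies in a compact set independent of $\nu$, and (10) follows for $\nu$ large enough.

Apply (10) with $\mu(t)=\sigma(t/\tau)$, $w=0$ and $\epsilon=\tau\to0$. By (11), $\|u\|_{L^1}=O(\sqrt\tau)$, so (3) gives $y(\tau)\to\Phi_\sigma y(0)$. Therefore $V(\Phi_\sigma y,\sigma(1))\le V(y,\sigma(0))$. The reversed path gives equality, so $V$ is parallel.

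Next apply (10) with $\mu$ constant, $y(0)=y$, $w=\gamma^{-2}D^Tp$ and $\epsilon=\tau^2$. We have $V(y(\tau),\mu)\ge V(y,\mu)+2p^T(y(\tau)-y)$ and $2p^TBu+|u|^2\ge-|B^Tp|^2$. Hence

$$\int_0^\tau\Big(2p^TATy(s)+|Ty(s)|^2-|B^Tp|^2+\gamma^{-2}|D^Tp|^2\Big)ds\le\tau^2 .$$

By (11), $y(s)\to y$ uniformly as $\tau\to0$. Dividing by $\tau$ gives (9).

Finally, let $X(\mu)$ be the mean of $yy^T$ over the convex body $\{V(\cdot,\mu)\le1\}$. Transport maps these bodies linearly onto each other, so $X>0$ is parallel.

**Step 2: a constant matrix.** Put $Y=TX$. We show that $Y=QE^T$ for a constant symmetric $Q$, which then satisfies (5). From the definitions and (4),

$$EY=X,\qquad CY=0,\qquad \partial_aX=(\partial_aE)Y+(*),\qquad E\,\partial_aY=Y^T\partial_aE^T.\tag{12}$$

*Case (a).* For a direction $a$ along $\mathcal P_i$, let $g_a=(\partial_aE_i)N_i\in\mathcal Y_i$. The kernel of $E_i$ moves, so $g_a\not\equiv0$ for some such $a$. By the third identity in (12), the block $X_{\beta\alpha}$ depends only on $\mu_\beta$ and $\mu_\alpha$.

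Fix $\alpha$, and let $\partial$ be a derivative along $\mathcal P_k$ with $k\ne\alpha$. The last identity in (12) gives $E_\beta\,\partial Y_{\beta\alpha}=0$. So $\partial Y_{\beta\alpha}=N_\beta f_\beta$ for row vectors $f_\beta$. These all vanish:

- Let $\beta\ne k$, and take $a$ along $\mathcal P_\beta$ with $g_a\not\equiv0$. The identity $\partial\,\partial_aX_{\beta\alpha}=0$ reads $g_af_\beta=0$ if $\beta\ne\alpha$, and $g_af_\alpha+(*)=0$ if $\beta=\alpha$. In both cases $f_\beta=0$.
- By (H3), choose $i\ne k$ with $C_{ik}\not\equiv0$. Applying $\partial$ to $\sum_\beta C_{i\beta}(\mu_i)Y_{\beta\alpha}=0$ gives $C_{ik}N_kf_k=0$. The scalar $C_{ik}(\mu_i)N_k(\mu_k)$ is not identically zero, because the vectors $N_k$ span. So $f_k=0$.

Thus $Y_{\beta\alpha}$ depends only on $\mu_\alpha$. For $\beta\ne\alpha$, the symmetry of $X$ reads

$$E_\beta(\mu_\beta)\,Y_{\beta\alpha}(\mu_\alpha)=Y_{\alpha\beta}(\mu_\beta)^TE_\alpha(\mu_\alpha)^T .$$

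Stack this identity for two values of $\mu_\beta$ with different kernels, and apply a left inverse. We obtain $Y_{\beta\alpha}=Q_{\beta\alpha}E_\alpha^T$ with $Q_{\beta\alpha}$ constant. Then $E_\beta(Q_{\beta\alpha}-Q_{\alpha\beta}^T)E_\alpha^T\equiv0$, so $Q_{\beta\alpha}=Q_{\alpha\beta}^T$.

For the diagonal block, fix $i\ne\alpha$ and a value of $\mu_i$ such that the row $q=C_{i\alpha}(\mu_i)$ is nonzero. Row $i$ of $CY=0$ gives $qY_{\alpha\alpha}=eE_\alpha^T$, with the constant row $e=-\sum_{\beta\ne\alpha}C_{i\beta}(\mu_i)Q_{\beta\alpha}$.

The matrix $J=\begin{bmatrix}E_\alpha\\q\end{bmatrix}$ is invertible on some ball in $\mathcal P_\alpha$. At the centre of this ball, define a symmetric $Q_{\alpha\alpha}$ by

$$JQ_{\alpha\alpha}J^T=\begin{bmatrix}X_{\alpha\alpha}&E_\alpha e^T\\ eE_\alpha^T&qe^T\end{bmatrix}.$$

Then $qQ_{\alpha\alpha}=e$, and $U=Y_{\alpha\alpha}-Q_{\alpha\alpha}E_\alpha^T$ vanishes at the centre. Moreover $qU\equiv0$, and (12) gives $E_\alpha\partial_aU=U^T\partial_aE_\alpha^T$. As $J$ is invertible, $U$ solves a homogeneous linear differential equation along each radius. So $U=0$ on the ball, and everywhere by analyticity.

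*Case (b).* Work on a ball in $\mathcal P$ where all the maps in (H4b) are onto. Call $g\psi^T$ *elementary* if, for some $i$, $g\in\mathcal Y_i$ and $\psi$ lies in the $i$-th block of $\mathbb R^m$. At each point, every elementary matrix equals some $G_a$.

Start from the symmetric matrix $Q(\mu)=TXT^T$, which satisfies $QE^T=Y$. By (12), $E(\partial_aQ)E^T=0$, so $(\partial_aQ)E^T=Nf_a$ for matrices $f_a$ linear in $a$. Differentiate $E(\partial_aQ)E^T=0$ along $b$ and exchange $a$ and $b$. This shows that

$$G_af_b-G_bf_a\ \text{ is skew-symmetric.}\tag{13}$$

A skew matrix of rank at most one is zero. So $G_a=0$ implies $f_a=0$, and $f_a$ is a linear function of $G_a$.

Let $G_a=g\psi^T$ and $G_b=g'\psi'^T$ be elementary, with $g,g'$ independent. The matrix (13) has its range in the plane of $g$ and $g'$, so it is a multiple of $gg'^T-g'g^T$. Hence, for some scalar $\kappa$,

$$\psi^Tf_b=\kappa g'^T,\qquad\psi'^Tf_a=\kappa g^T .$$

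Since $r_i\ge2$, a suitable $g$ exists for every $\psi$ in every block. Therefore $f_b=\xi g'^T$ for some $\xi\in\mathbb R^m$. Linearity in $g'$ shows that $\xi$ does not depend on $g'$, and it is linear in $\psi'$. Thus $f_b=\Xi G_b^T$ for all $b$, for a unique analytic matrix $\Xi$. The two expressions for $\kappa$ show that $\Xi$ is symmetric.

Replace $Q$ by $Q+N\Xi N^T$. We still have $QE^T=Y$, and now $(\partial_aQ)E^T=0$, that is, $\partial_aQ=N\Psi_aN^T$. Differentiating $(\partial_aQ)E^T=0$ along $b$ and exchanging $a$ and $b$ gives

$$\Psi_aG_b^T=\Psi_bG_a^T .$$

Take $G_a=g\psi^T$ elementary or zero, and $G_b=g'\psi'^T$ with $g'\notin\mathbb Rg$. Then $\Psi_a\psi'=0$ for every $\psi'$ in every block, so $\Psi_a=0$. Such directions $a$ span all directions. Hence $Q$ is constant on the ball, and $Y=QE^T$ on $\mathcal P$ by analyticity.

**Step 3: reciprocity.** Let $Q$ be any solution of (5), and put $X=EQE^T$. Then $TX=QE^T$, so $X$ satisfies (4). The range of $Q$ contains every $\ker C(\mu)=\operatorname{range}T(\mu)$, so $Q$ is invertible by (H2).

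From $CQE^T=0$ we get $CQ=\Delta N^T$, where $\Delta$ is invertible because $C$ has full row rank. For $i\ne\alpha$, the block $(CQ)_{i\alpha}$ does not depend on $\mu_\alpha$, and its rows lie in $\ker E_\alpha(\mu_\alpha)$. These kernels have zero intersection, so $\Delta$ is block diagonal. This proves (7). As the columns of the matrices $N_i$ span, $M_{i\alpha}=0$ exactly when $C_{i\alpha}\equiv0$.

Put $\Lambda=N^TMN=\Delta^{-1}W$ and $\Theta=\Lambda^{-1}$. For $i\ne\alpha$, $\Lambda_{i\alpha}\not\equiv0$ exactly when $M_{i\alpha}\ne0$, so the graph of nonzero blocks of $\Lambda$ is connected. The same holds for $\Theta$, since a matrix and its inverse are block diagonal for the same partitions.

**Step 4: parallel functions are quadratic.** Keep $Q$ and $X$ as in Step 3. Let $V$ be continuous, parallel and homogeneous of degree two in $y$. We show that $V$ is a constant multiple of $y^TX^{-1}y$.

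Transport around a small square with sides $sa$ and $sb$ equals $I\pm s^2\Omega(a,b)+O(s^3)$, where

$$\Omega(a,b)=\partial_a\Gamma_b-\partial_b\Gamma_a-[\Gamma_a,\Gamma_b].$$

Using $\partial_aT=-T(\partial_aE)T-NW^{-1}(\partial_aC)T$, we find

$$\Omega(a,b)=G_aW^{-1}(\partial_bC)T-G_bW^{-1}(\partial_aC)T .$$

Now $C=\Delta N^TM$ and $T=QE^TX^{-1}$ give $(\partial_aC)T=-\Delta G_a^TX^{-1}$. Therefore

$$\Omega(a,b)X=G_b\Theta G_a^T-G_a\Theta G_b^T.\tag{14}$$

Let $\mathcal G_\mu$ be the closed group of linear maps that preserve both $V(\cdot,\mu)$ and $y^TX(\mu)^{-1}y$. Its Lie algebra has the form $\mathfrak h_\mu X^{-1}$, where $\mathfrak h_\mu$ is a space of skew matrices. The group contains the transport around every loop at $\mu$. Taking powers of small squares shows that $\mathfrak h_\mu$ contains (14).

Transport maps these spaces onto each other by $S\mapsto\Phi S\Phi^T$. So $\mathfrak h$ is a vector bundle, and its sections are stable under the covariant derivative $\nabla$. With $e\wedge f=ef^T-fe^T$, this derivative is determined by

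$$\nabla_ae=\partial_ae-\Gamma_ae,\qquad\nabla_a(e\wedge f)=\nabla_ae\wedge f+e\wedge\nabla_af .$$

Write $e\sim f$ when $e\wedge f\in\mathfrak h_\mu$. If $f\ne0$, $e\sim f$ and $e'\sim f$, then $e\sim e'$. Indeed, after subtracting multiples of $f$, we may take $e$ and $e'$ orthogonal to $f$ for the metric $X^{-1}$. The commutator of $(e\wedge f)X^{-1}$ and $(e'\wedge f)X^{-1}$ is then $-(f^TX^{-1}f)\,(e\wedge e')X^{-1}$. So $\sim$ is an equivalence relation on nonzero vectors.

Let $i\ne\alpha$ with $\Theta_{i\alpha}\not\equiv0$. We claim that, for $\mu$ in a dense open set, all nonzero vectors of $\mathcal Y_i\cup\mathcal Y_\alpha$ are equivalent.

*Case (b).* Take elementary $G_a=g\psi^T$ and $G_b=g'\psi'^T$ in blocks $i$ and $\alpha$, with $\psi^T\Theta\psi'\ne0$. By (14), $g\sim g'$ for all $g\in\mathcal Y_i$ and $g'\in\mathcal Y_\alpha$. If $n=1$, the same argument applies with $i=\alpha$, since $\Theta$ is invertible.

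*Case (a).* Fix $b$ along $\mathcal P_\alpha$ with $g_b\not\equiv0$. By (14) and continuity, $g_a\sim g_b$ at every $\mu$, for all $a$ along $\mathcal P_i$. For such $a$ and any smooth function $v(\mu)$ with values in the state space,

$$\nabla_a(Ev)=E\,\partial_av+G_aW^{-1}Cv\ \in\ E\,\partial_av+\mathbb Rg_a .$$

In particular $\nabla_ag_b\in\mathbb Rg_a$, because $g_b=-E\,\partial_bN_\alpha$ and $N_\alpha$ does not depend on $\mu_i$.

We show by induction on the order that $Ev\sim g_b$ for every partial derivative $v$ of $N_i$, placed in block $i$. At order zero, $Ev=0$. If the claim holds for $v$, then $\mathfrak h$ contains

$$\nabla_a(Ev\wedge g_b)=E\,\partial_av\wedge g_b+s\,g_a\wedge g_b+s'\,Ev\wedge g_a$$

for some scalars $s,s'$. The second term lies in $\mathfrak h$. So does the third wherever $g_b\ne0$, by transitivity. Hence $E\,\partial_av\sim g_b$ on a dense set, and everywhere by continuity.

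By analyticity and (H4a), the derivatives of $N_i$ at any point span $\mathbb R^{n_i}$. So every vector of $\mathcal Y_i$ is related to $g_b\in\mathcal Y_\alpha$. Exchanging $i$ and $\alpha$ proves the claim.

The graph of $\Theta$ is connected, so at a generic $\mu$ all nonzero vectors of $\bigcup_i\mathcal Y_i$ are equivalent. By bilinearity, $\mathfrak h_\mu$ contains every skew matrix. Thus $\mathcal G_\mu$ contains all rotations of the metric $X^{-1}$. Since $r\ge2$, $V(\cdot,\mu)$ is a multiple of $y^TX^{-1}y$. Both functions are parallel, so the same multiple works on all of $\mathcal P$.

**Step 5: conclusion.** Let $Q'$ be another solution of (5). Step 4, applied to $y^T(EQ'E^T)^{-1}y$, gives $EQ'E^T=\theta X$ with $\theta>0$. Multiplying by $T$ yields $(Q'-\theta Q)E^T\equiv0$. The kernels of $E$ have zero intersection, so $Q'=\theta Q$.

Suppose $\gamma$ is attainable. By Steps 1, 2 and 4, after rescaling $Q$, the function $V=y^TX^{-1}y$ with $X=EQE^T$ satisfies (9). Here $y=Xp$ and $Ty=QE^Tp$, so (9) is the Schur complement form of (6).

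Conversely, assume (5) and (6), and put $p=X^{-1}y$. Then $Mx=E^Tp$, so $V=y^TX^{-1}y=x^TMx$ and (8) reads $u=-B^Tp$. As $V$ is parallel, the term in $\dot\mu$ drops out of its derivative. By (6),

$$\dot V=2p^T(Ax+Bu+Dw)\le-|x|^2-|u|^2+\gamma^2|w|^2 .$$

On consistent states, $V$ is uniformly equivalent to $|x|^2$. This gives (2), and exponential stability when $w=0$. ∎

*Remark:* For T-S data, the equality in (5) is a finite linear system. Once it is solved, the only unknown left in (6), apart from $\gamma$, is one scalar. The inequalities must still be checked over $\mathcal P$.

Condition (5) is restrictive, but it is met at every corank. Take any $M>0$ with a connected block graph. Let $E_i=[I\ \,Z_i]$, with $r_i\ge2$ and $Z_i$ ranging over a box with nonempty interior, and let $C_{i\alpha}=[-Z_i^T\ \,I]M_{i\alpha}$. This T-S network satisfies (H1)–(H4) and (5). In general, (7) is a principle of virtual work: the algebraic equations make $x^TMx$ stationary along $\ker E$.

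The laws (8) use neighbouring states. The next result treats the fully decentralized structure of [5], and any other linear structure.

**Corollary 1:** Assume (H1)–(H4), and let $Q_0$ solve (5). A law $u=K(\mu)x$, with $K$ continuous, ensures (2) for all Lipschitz memberships with one constant $c$ if and only if there is $\theta>0$ such that $L=\theta K$ satisfies, on $\mathcal P$,

$$\begin{bmatrix}(\theta A+BL)Q_0E^T+(*)+\gamma^{-2}DD^T&(*)&(*)\\ \theta Q_0E^T&-I&0\\ LQ_0E^T&0&-I\end{bmatrix}\le0.\tag{15}$$

Condition (15) is linear in $(\theta,L,\gamma^{-2})$. Optimal design over any linear space of gains, such as $K=\operatorname{diag}(K_i(\mu_i))$, is therefore a convex problem.

***Proof:*** Steps 2–4 involve only $E$ and $C$. Steps 1 and 5 use only the continuity of $A$, $B$ and $D$. They remain valid when $|x|^2$ is replaced by $x^TR(\mu)x$, with $R>0$ continuous. Apply them to the closed loop, which has no control input, state matrix $A+BK$ and weight $R=I+K^TK$. Writing $Q=\theta Q_0$ and taking a Schur complement gives (15). ∎

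**Corollary 2:** Assume (H1)–(H4). If (5) has no solution, then no level is attainable, whatever $A$, $B$ and $D$. This happens in each of the following cases, however small the coupling coefficients:

1. Some algebraic link is one-way: $C_{i\alpha}\not\equiv0$ and $C_{\alpha i}\equiv0$.
2. $E$ depends only on left memberships $v$, $C$ depends only on right memberships $h$, and $v,h$ vary independently, as the model of [5] allows.

***Proof:*** The first assertion follows from Theorem 1. Case 1 contradicts (7), because $M$ is symmetric. In case 2, (5) would give $\ker C(h)=Q\operatorname{range}E(v)^T$ for all $v$ and $h$. This proper subspace would then be constant, contradicting (H2). ∎

For these networks, bounds on the membership derivatives are thus a requirement of the plant and not an artefact of the LMI method.

Suppose now that an analytic decentralized law, such as the non-PDC law of [5], also acts on the algebraic rows. It changes only the diagonal blocks of $A$ and $C$. If the closed loop satisfies (H1)–(H4) and (2), then (7) must still hold for the unchanged blocks $C_{i\alpha}$, $i\ne\alpha$. Raising the local gains does not remove this condition.

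Finally, Step 1 has a converse that covers every index-one network of the form (1).

**Corollary 3:** Assume only (H1). The infimum of the attainable levels equals the infimum of the $\gamma$ for which (9) has a parallel solution $V$ that is convex, positive definite and homogeneous of degree two in $y$. Every larger level is attained by a static centralized feedback independent of $\nu$.

***Proof:*** One direction is Step 1. Given such a $V$, define $X$ as in Step 1 and put

$$V_\delta(y,\mu)=\min_{y'}\Big\{V(y',\mu)+\delta^{-1}(y-y')^TX^{-1}(y-y')\Big\}.$$

This Moreau envelope is parallel, positive definite and homogeneous of degree two. It has a Lipschitz gradient $2p$ in $y$, and transport along segments shows that it is jointly $C^1$.

At the minimizer, $2p\in\partial_yV(y',\mu)$ and $y-y'=\delta Xp$. Also $V(y',\mu)\le V(y,\mu)$, so $|y'|$ and $|p|$ are $O(|y|)$, uniformly in $\mu$ and $\delta$. By (9) at $(y',p)$, the left side of (9) at $(y,p)$ is at most $c_1\delta|x|^2$ for small $\delta$. The law $u=-B^Tp$ then gives

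$$\dot V_\delta\le-(1-c_1\delta)|x|^2-|u|^2+\gamma^2|w|^2 .$$

So the level $\gamma/\sqrt{1-c_1\delta}$ is attained, and $\delta$ can be taken arbitrarily small. ∎

## 4 Numerical example

Take two descriptors with two rules each. Put $x_i=(\xi_i,\eta_i)$, $z_i=h_i^1-h_i^2\in[-1,1]$ and $y_i=\xi_i+z_i\eta_i$, and consider

$$\begin{aligned}\dot\xi_1+z_1\dot\eta_1&=-y_1+f\xi_2+bu_1+w_1,&\quad0&=-z_1\xi_1+\eta_1+\varepsilon_1\eta_2,\\ \dot\xi_2+z_2\dot\eta_2&=-y_2+bu_2+w_2,&0&=-z_2\xi_2+\eta_2+\varepsilon_2\eta_1 .\end{aligned}$$

For $\varepsilon_1=\varepsilon_2=0$ and no input, this is a cascade of two subsystems, each with $\frac{d}{dt}|x_i|^2=-2|x_i|^2$ in isolation. It is stable for every $f$, uniformly in the rates.

**Reciprocal coupling.** Let $\varepsilon_1=\varepsilon_2=\varepsilon\in(0,1)$. Then (H1)–(H4) hold, and (5) is solved by the inverse $Q_0$ of the form $|x_1|^2+|x_2|^2+2\varepsilon\eta_1\eta_2$. With $Z=\operatorname{diag}(z_i)$ and $P=\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix}^{-1}$,

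$$EQ_0E^T=I+ZPZ,\qquad EQ_0^2E^T=I+ZP^2Z .$$

Without inputs, (6) is feasible exactly when $2(I+ZPZ)>\begin{bmatrix}0&f\\f&0\end{bmatrix}$ for all $Z$. So the network is exponentially stable uniformly in the rates **if and only if $|f|<2$**. For $|f|\ge2$, an arbitrarily weak algebraic link destroys this property, although all frozen systems remain stable when $|f|\varepsilon<1-\varepsilon^2$.

Now restore the inputs and take $f=0$. With $Q=\theta Q_0$ and $\lambda=1/(1-\varepsilon)$, condition (6) becomes

$$\gamma^{-2}\le b^2+2\theta-\theta^2-\max\{0,\ \theta^2\lambda^2-2\theta\lambda\}.$$

The best choice is $\theta=\min\{1,2(1-\varepsilon)\}$. The optimal level over all causal controllers is therefore given by

$$\gamma_*^{-2}=\begin{cases}b^2+1,&\varepsilon\le1/2,\\ b^2+4\varepsilon(1-\varepsilon),&\varepsilon\ge1/2.\end{cases}$$

On consistent states, (8) reduces to the fully decentralized law $u_i=-b\,\xi_i/\theta$.

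**Coupling of opposite signs.** Let $\varepsilon_1=-\varepsilon_2=\varepsilon>0$ and $f=0$, without inputs. Every frozen system has a double pole at $-1$. Relation (7) holds with the indefinite form $|x_1|^2-|x_2|^2+2\varepsilon\eta_1\eta_2$. The matrix $X=EQE^T$ is parallel and indefinite, with

$$\det X=-\frac{\rho}{1+\varepsilon^2},\qquad\rho=(1+z_1^2)(1+z_2^2)+\varepsilon^2 .$$

The derivation of (14) does not use positivity. It shows that $\Omega$ has eigenvalues $\pm\varepsilon\sqrt{1+\varepsilon^2}\,\rho^{-3/2}$. Transport preserves the two null lines of $X^{-1}$. By Stokes' formula, transport around the boundary of the square has eigenvalues $e^{\pm\phi}$, where

$$\phi=\varepsilon\sqrt{1+\varepsilon^2}\iint_{[-1,1]^2}\rho^{-3/2}\,dz_1dz_2\ \sim\ 2\varepsilon\qquad(\varepsilon\to0).$$

Running around this boundary at speed $\nu$ gives the Floquet multiplier $e^{\phi-8/\nu}$. The network is thus unstable for $\nu>8/\phi$, which is about $40$ when $\varepsilon=0.1$.

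## 5 Conclusion

For singular T-S networks satisfying (H1)–(H4), H∞ control with constants independent of the membership rates is decided exactly by (5) and (6). Either the algebraic coupling is reciprocal for a constant form that is positive on consistent states, or no such performance is possible. In the first case that form is, up to scale, the only rate-independent storage function that is homogeneous of degree two and parallel. Optimal control then needs only neighbouring states, and decentralized scheduled linear design is convex.

Three questions remain open: the optimal level under a fixed finite rate bound, derivative matrices whose rank changes, and general controllers acting on the algebraic equations.

## References

[1] T. Takagi, M. Sugeno. Fuzzy identification of systems and its applications to modeling and control. *IEEE Trans. Syst. Man Cybern.*, 15(1), 1985.

[2] T. Taniguchi, K. Tanaka, H.O. Wang. Fuzzy descriptor systems and nonlinear model following control. *IEEE Trans. Fuzzy Syst.*, 8(4), 2000.

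[3] K. Tanaka, T. Hori, H.O. Wang. A multiple Lyapunov function approach to stabilization of fuzzy control systems. *IEEE Trans. Fuzzy Syst.*, 11(4), 2003.

[4] T.M. Guerra, L. Vermeiren. LMI-based relaxed nonquadratic stabilization conditions for nonlinear systems in the Takagi-Sugeno's form. *Automatica*, 40(5), 2004.

[5] D. Jabri, K. Guelton, N. Manamanni, M.N. Abdelkrim. Synthèse non quadratique H∞ de contrôleurs décentralisés pour un ensemble de descripteurs flous T-S interconnectés. arXiv, September 2019.

[6] W.P. Dayawansa, C.F. Martin. A converse Lyapunov theorem for a class of dynamical systems which undergo switching. *IEEE Trans. Automat. Control*, 44(4), 1999.

[7] F. Blanchini, A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Trans. Automat. Control*, 44(4), 1999.

[8] V. Blondel, J.N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35(6), 1997.

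[9] I. Masubuchi, Y. Kamitane, A. Ohara, N. Suda. H∞ control for descriptor systems: a matrix inequalities approach. *Automatica*, 33(4), 1997.

[10] M. Chadli, H.R. Karimi, P. Shi. On stability and stabilization of singular uncertain Takagi-Sugeno fuzzy systems. *J. Franklin Inst.*, 351, 2014.

[11] L. Qiao, Q. Zhang, G. Zhang. Admissibility analysis and control synthesis for T-S fuzzy descriptor systems. *IEEE Trans. Fuzzy Syst.*, 25(4), 2017.

[12] P. Kunkel, V. Mehrmann. *Differential-Algebraic Equations: Analysis and Numerical Solution*. EMS, 2006.

[13] S. Trenn, F. Wirth. Linear switched DAEs: Lyapunov exponents, a converse Lyapunov theorem, and Barabanov norms. *IEEE Conf. on Decision and Control*, 2012.

[14] T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 5, 1950.

[15] R.W. Brockett. On the rectification of vibratory motion. *Sensors and Actuators*, 20, 1989.

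[16] J.C. Willems. Dissipative dynamical systems, part I: general theory. *Arch. Rational Mech. Anal.*, 45, 1972.

[17] W. Ambrose, I.M. Singer. A theorem on holonomy. *Trans. Amer. Math. Soc.*, 75, 1953.

[18] K. Nomizu, U. Pinkall. On the geometry of affine immersions. *Math. Z.*, 195, 1987.
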